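# Minimal Recurrent Behavioral Memory from a One-Step Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

How much argument is needed to identify the least memory with which a recurrent policy can copy an expert? Li et al. (2026) showed that, when compatibility of histories is transitive, this memory is the compatibility class and the optimal rate is its conditional entropy. They prove attainability and minimality by separate arguments. We derive both from one equivalence. A statistic determines the present class exactly when it determines the present behavior and, once the action and the next observation are added, the next class. Substituting the class itself produces a realization. Substituting the observation and state of any competitor proves that realization minimal. The proof is self-contained and gives the full theorem under the original assumptions.

## 1 Introduction

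A proposed memory for imitation faces two questions: *Can a recurrent policy maintain it and act on it? Must every exact imitator contain it?* The main theorem of Li et al. (2026, Theorem 1) answers both for the classes $\Gamma_t$ of a transitive compatibility relation. This note shows that one statement settles both questions.

Suppose a robot is told which door to open and then walks down a featureless hall. At each step, what it knows must meet two demands. It must give the correct action now. Combined with what the robot does and sees next, it must also give whatever is needed one step later. **The class $\Gamma_t$ is the least information that meets both demands.**

Lemma 1 makes this precise by reading the definition of compatibility as a test on statistics of the history. Since $\Gamma_t$ meets the demands, it can be maintained and acted on. Since every exact imitator meets them too, every exact imitator contains $\Gamma_t$.

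The theorem and its definitions are due to Li et al., and the viewpoint adapts the partition pairs of Hartmanis and Stearns (1966). The contribution here is the shorter derivation. Appendix A contains all of it and uses no result from either source.

## 2 Minimal memory from one equivalence

### 2.1 The imitation problem

We keep the setting of Li et al. For $t=1,\dots,T$, a controlled process has state $S_t$, observation $O_t=\mathcal O(S_t)$ and history $H_t=(O_{1:t},A_{1:t-1})$. The expert draws $A_t$ from $\pi_E(\cdot\mid S_t)$, and all probabilities refer to the resulting law $P_E$. Histories take countably many values. Those of positive probability are *reachable*.

**Definition 1 (Behavioral quotient).** The variable $G_t$, written $G_{E,t}$ by Li et al., records the pair $(O_t,\pi_E(\cdot\mid S_t))$.

Their assumptions are as follows.

- **(A1)** $G_t$ has finitely many values for each observation, and $H(G_t\mid O_t)<\infty$.
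- **(A2)** $H(G_t\mid O_t,H_t)=0$, that is, $G_t$ is a function of $H_t$.
- **(A3)** The distortion between two action distributions is nonnegative, and is zero exactly when they are equal.

**Definition 2 (Recurrent realization).** A realization consists of a countably valued code $C_t=F_t(C_{t-1},O_t,A_{t-1})$ and a policy $\hat\pi(\cdot\mid O_t,C_t)$ at each step. The maps $F_t$ are deterministic, and $C_0,A_0$ are constants. *Zero distortion* means that $\hat\pi(\cdot\mid O_t,C_t)=P_E(A_t\in\cdot\mid H_t)$ almost surely for all $t\le T$. The infimum of $H(C_t\mid O_t)$ over zero-distortion realizations is $R_t^{\rm mem}(0)$.

### 2.2 From compatibility to the exact minimum

For a reachable history $h$ at step $t<T$, let $U_t(h)$ be the set of pairs $u=(a_t,o_{t+1})$ for which the extension $hu$ is reachable.

**Definition 3 (Compatibility).** Reachable histories at step $t$ satisfy $h\sim_t h'$ when

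1. $G_t(h)=G_t(h')$, and
2. $hu\sim_{t+1}h'u$ for all $u\in U_t(h)\cap U_t(h')$.

Clause 2 is omitted at $t=T$.

Clause 1 includes equality of the current observations. The relation is reflexive and symmetric. When it is also transitive, $\Gamma_t$ denotes the class of $H_t$.

**Theorem 1 (Minimal recurrent behavioral memory; Li et al., 2026).** *Assume (A1)–(A3), and let every $\sim_t$ be transitive.*

*(a) There are deterministic maps $\Phi_t$ with $\Gamma_{t+1}=\Phi_t(\Gamma_t,O_{t+1},A_t)$, and $C_t=\Gamma_t$ is the code of a zero-distortion realization.*

*(b) In any zero-distortion realization, $\Gamma_t$ is a function of $(O_t,C_t)$.*

*(c) The single realization in (a) is optimal at every step, and*
$$R_t^{\rm mem}(0)=H(\Gamma_t\mid O_t)\ge H(G_t\mid O_t).$$

Write $X\vdash Y$, read "$X$ determines $Y$", when $Y$ is almost surely a function of $X$.

**Lemma 1 (One-step equivalence).** *Under the same assumptions, every function $Z$ of $H_t$ satisfies*
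$$Z\vdash\Gamma_t\quad\Longleftrightarrow\quad Z\vdash G_t\ \text{ and }\ (Z,A_t,O_{t+1})\vdash\Gamma_{t+1},\tag{$\star$}$$
*where the last condition is omitted at $t=T$.*

*Proof idea.* The two conditions on the right of $(\star)$ are the two clauses of Definition 3. For $Z=\Gamma_t$ the left side is trivial, and the right side gives (a). For $Z=(O_t,C_t)$ the right side holds by induction from the last step, and the left side is (b). Taking entropies gives (c). The complete proofs are in Appendix A.

## 3 In what sense is the proof simpler?

**One argument replaces two.** The proof of Li et al. is the only earlier proof of Theorem 1 that we know. It analyzes pairs of histories and their common successors twice: once to construct the optimal realization, and once inside an induction imported from the proof of their Theorem 2. Here that analysis occurs once, in Lemma 1, outside any induction and with no realization involved. The proof of the theorem then mentions no individual history, support or class representative.

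| Obligation | Li et al. (2026) | This note |
|---|---|---|
| Update | Define $\Phi_t$ on a representative and check independence of the choice | $(\star)$ with $Z=\Gamma_t$ |
| Policy | Note that $G_t$ is constant on classes and define the decoder | The same instance of $(\star)$ |
| Minimality | Follow pairs in a code cell through their common successors, then place compatible cells inside classes | $(\star)$ with $Z=(O_t,C_t)$, using one composition of functions |
| Rate | Monotonicity of entropy | Unchanged |

**The saving costs no generality.** The induction of Li et al. also shows, without transitivity, that histories sharing $(O_t,C_t)$ are compatible. Ours shows this too if "$Z\vdash\Gamma_t$" is read as "histories with the same $Z$ are compatible". That property passes from $Z$ to any statistic that determines $Z$, so the proofs of Lemma 1 and part (b) apply as written. Transitivity serves only to make $\Gamma_t$ a variable that can be substituted for $Z$.

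**Why a one-line induction remains.** The recursive clause alone does not imply the theorem. Consider an infinite horizon with one action and independent fair bits as observations. Equality of histories is transitive and satisfies the recursion of Definition 3 at every step. Its classes have conditional entropy $t-1$ bits, yet a constant code has zero distortion. A proof must therefore use the terminal condition, and the induction carries that condition back to step $t$.

## 4 Related minimality arguments

**Machines and filters.** Minimal quotients of automata go back to Myhill and to Nerode (1958). Paull and Unger (1959) developed compatibility and closure for incompletely specified machines. Rahmani and O'Kane (2021) study quotients of combinatorial filters. Zhang and Shell (2022) treat tractable filter classes through constrained clique covers, including the case of transitive compatibility. Sakcak et al. (2025) characterize the minimal transition system supporting a fixed policy, with a separate label for unattainable histories. These works minimize state counts or partitions. The entropy formulation proved here is that of Li et al.

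**Information flow and fixed points.** For a completely specified machine, Hartmanis and Stearns (1966) associate with a partition $\tau$ the coarsest partition $M(\tau)$ that, given the input, determines the next block of $\tau$. Lemma 1 is the analogue, for partially specified histories, of taking the common refinement of $G_t$ and $M(\Gamma_{t+1})$. Using one fixed-point equation for both closure and extremality is the familiar pattern of coinduction (Park, 1981).

**Side information.** Witsenhausen (1976) expressed zero-error decoding as a condition on pairs of source values that can occur with the same side information. The proof of Lemma 1 uses this observation with $(A_t,O_{t+1})$ as the side information.

## 5 Scope and conclusion

The proof covers every assertion of Theorem 1 in its stated setting of a finite horizon and countable reachable histories. This includes stochastic experts, unequal continuation supports, countably infinite codes and infinite rates. We add nothing on positive distortion or on the optimal rate without transitivity.

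The original proof was already elementary, and the gain is one of economy. Once compatibility is read as the equivalence $(\star)$, attainability and minimality each follow by a substitution.

## Appendix A. Proofs

**Conventions.** Histories are countable. Hence, for functions $X,Y$ of $H_s$, the relation $X\vdash Y$ holds exactly when reachable histories at step $s$ that agree on $X$ also agree on $Y$. Maps are extended arbitrarily to arguments of probability zero. Every code $C_t$ is a function of $H_t$.

By (A2), $P_E(A_t\in\cdot\mid H_t)=\mathbb E[\pi_E(\cdot\mid S_t)\mid H_t]=\pi_E(\cdot\mid S_t)$ almost surely. A code therefore admits a zero-distortion policy exactly when
$$(O_t,C_t)\vdash G_t\quad\text{for all }t.\tag{1}$$

**Proof of Lemma 1.** Consider the pairs $h,h'$ of reachable histories at step $t$ that agree on $Z$. The condition $Z\vdash\Gamma_t$ says that all these pairs satisfy Definition 3. The condition $Z\vdash G_t$ says that they all satisfy clause 1. For $t<T$, the reachable pairs at step $t+1$ that agree on $(Z,A_t,O_{t+1})$ are exactly their extensions $hu,h'u$ with $u\in U_t(h)\cap U_t(h')$. So $(Z,A_t,O_{t+1})\vdash\Gamma_{t+1}$ says that they all satisfy clause 2. ∎

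**Proof of Theorem 1.** (a) Taking $Z=\Gamma_t$ in $(\star)$ gives $\Gamma_t\vdash G_t$, which yields (1). For $t<T$ it also gives $(\Gamma_t,A_t,O_{t+1})\vdash\Gamma_{t+1}$, which is the update $\Phi_t$. The first update exists because $O_1=H_1\vdash\Gamma_1$.

(b) Take $Z=(O_t,C_t)$ and induct downward from $t=T$. By (1), $Z\vdash G_t$. For $t<T$, the update $F_{t+1}$ and the induction hypothesis give
$$(Z,A_t,O_{t+1})\ \vdash\ (O_{t+1},C_{t+1})\ \vdash\ \Gamma_{t+1}.$$
Hence $Z\vdash\Gamma_t$ by $(\star)$.

(c) Every zero-distortion realization now satisfies $(O_t,C_t)\vdash\Gamma_t\vdash G_t$. Applying a function cannot increase entropy, so
$$H(C_t\mid O_t)\ \ge\ H(\Gamma_t\mid O_t)\ \ge\ H(G_t\mid O_t)$$
in $[0,\infty]$. The realization in (a) makes the first inequality an equality for all $t$ at once. ∎
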